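# Global Convergence of the Projected Gradient Flow for Gaussian Inverse Singular Value Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The projected gradient flow for the inverse singular value problem converges to a stationary point, which need not be a solution. It is shown that, for Gaussian basis matrices and zero constant term, this failure disappears once the number $d$ of parameters exceeds an explicit function $d_*(\sigma)$ of the prescribed singular values. Precisely, let the matrices be $m\times n$ with $m\ge n\ge3$, and let $d\ge(1+\varepsilon)d_*(\sigma)$ be sufficiently large and at least $(\log m)^{25}$. With probability at least $1-e^{-d}$, the problem is solvable, the objective function has no spurious local minimum, and the flow converges to a solution from almost every initial value. When $\sigma$ comes from an independent Gaussian matrix, $d_*(\sigma)\le1.73n$ with high probability. For every $\sigma$, the count $d_*(\sigma)$ is within a factor $O(\log m)$ of what existence alone requires. It is asymptotically exact for orthogonal matrices and other partial isometries.

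## 1. Introduction.

In 1992 Chu [3] introduced a singular value counterpart of the parameterized inverse eigenvalue problem of Friedland, Nocedal and Overton [6]. With the number of parameters left free, it reads:

> **(ISVP)** Let $B_0,B_1,\ldots,B_d\in\mathbb R^{m\times n}$, $m\ge n$, and let $\sigma_1\ge\cdots\ge\sigma_n\ge0$. Determine $c\in\mathbb R^d$ for which
> $$B(c):=B_0+c_1B_1+\cdots+c_dB_d \tag{1}$$
> has the singular values $\sigma=(\sigma_1,\ldots,\sigma_n)$.

Let $\Sigma:=\mathrm{diag}(\sigma)\in\mathbb R^{m\times n}$, let $\mathcal M$ be the set of matrices with singular values $\sigma$, and let $\mathcal L$ be the span of $B_1,\ldots,B_d$. The continuous method of [3] minimizes

$$F(U,V):=\tfrac12\,\mathrm{dist}(U\Sigma V^T,\,B_0+\mathcal L)^2 \tag{2}$$

over $O(m)\times O(n)$ by following the projected gradient flow

$$\frac{d(U,V)}{dt}=-\mathrm{grad}\,F(U,V). \tag{3}$$

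Two questions were left open in [3]: when does a solution exist, and when does (3) find one? In the experiments reported there, with Gaussian basis matrices and $d=n$, the flow often stopped at a point that was not a solution.

Later convergence theory has not removed this difficulty. For the recent global algorithm of Yu, Wang, Shen and Li [18], accumulation points are stationary, and they are shown to be solutions under a nonsingularity assumption at the accumulation point. For Gaussian inverse eigenvalue problems, a convex relaxation is known to recover a planted solution, but with only about $\log n$ parameters [2]. As to existence, a theorem of Lau, Ng and Tsing [9] gives solvability when $m=n\ge4$, $B_0=0$ and $\dim\mathcal L\ge n^2-1-\log_2n$.

In this paper we answer both questions for Gaussian families with enough parameters. For typical singular values, fewer than $2n$ are needed.

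We fix the following notation. Throughout, $m\ge n\ge3$, $\sigma\neq0$, $N:=mn$ and $\nu:=N-n$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_2$ the spectral norm, and $C$ an absolute constant that may vary from line to line. A *Gaussian* matrix or vector has independent standard normal entries. Let $\mathcal A$ be the list of $\nu$ linear forms on $\mathbb R^n$ consisting of

$$x_i-x_j\ \text{ and }\ x_i+x_j\quad(i<j),\qquad\text{and } m-n \text{ copies of each } x_i .$$

Put $\mathcal C:=\{x\mid\alpha(x)>0\text{ for all }\alpha\in\mathcal A\}$ and $\mathcal C_+:=\{x\mid x_1\ge\cdots\ge x_n\ge0\}$. Our parameter count is given by a convex program in $n$ variables:

$$d_*(\sigma):=N-\kappa(\sigma),\qquad \kappa(\sigma):=\inf\Big\{\sum_{\alpha\in\mathcal A}\frac{\alpha(\sigma)}{\alpha(x)}\ \Big|\ x\in\mathcal C,\ \langle\sigma,x\rangle\le\|\sigma\|^2\Big\}. \tag{4}$$

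The main result is Theorem 4.2. Suppose that $B_1,\ldots,B_d$ are independent Gaussian matrices, that $B_0$ is zero or sufficiently small, and that

$$d\ \ge\ \max\{(1+\varepsilon)d_*(\sigma),\ (\log m)^{25},\ d_0(\varepsilon)\}. \tag{5}$$

Then, with probability at least $1-e^{-d}$, every local minimum of $F$ is a solution, and (3) converges to a solution from almost every initial value. Multiple, clustered and zero singular values are all allowed.

The proof counts spurious minima by the Kac–Rice method, as is done for spin glasses in [1]. The closest idea we know is that of Montanari and Subag [16], who solve slightly underdetermined random polynomial systems by showing that the least squares objective has negative curvature wherever it is positive. Their equations are independent Gaussian fields. Singular values are dependent, non-Gaussian and nonsmooth, and the number of surplus parameters now depends on the target.

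At a spurious stationary point our Hessian is a Wishart matrix with weights of both signs. Section 2 bounds the relevant function of these weights in terms of $d_*(\sigma)$. Section 3 shows that such a matrix is very unlikely to be positive definite. The two results are combined in Section 4.

The remaining sections examine the count. Section 5 shows that $d_*(\sigma)\le1.73n$ with high probability for the singular values of a Gaussian matrix. Section 6 shows that, for $B_0=0$, solutions are unlikely to exist when $d$ is below a small multiple of $d_*(\sigma)/\log m$. Section 7 gives cases in which $d_*(\sigma)$ is the asymptotically exact threshold.

We do not treat the case $d=n$ or a large constant term, and we give no bound on the time of convergence.

## 2. A Parameter Count for ISVP.

Let $\mathcal G:=SO(m)\times SO(n)$ act on $\mathbb R^{m\times n}$ by $X\mapsto UXV^T$, and let $e_{ij}$ be the matrix units. To the form $\alpha=x_i\mp x_j$ we attach $E_\alpha:=(e_{ij}\pm e_{ji})/\sqrt2$. To the copies of $x_i$ we attach the matrices $E_\alpha:=e_{li}$, $l>n$. The $E_\alpha$ are an orthonormal basis of the matrices with zero diagonal.

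Plane rotations provide elements $K_\alpha$ of the Lie algebra of $\mathcal G$ such that

$$K_\alpha\cdot\mathrm{diag}(x)=\alpha(x)E_\alpha\qquad\text{for all }x\in\mathbb R^n. \tag{6}$$

They span the Lie algebra together with the generators of rotations of the last $m-n$ rows, which annihilate diagonal matrices. Hence $\dim\mathcal M=\#\{\alpha\mid\alpha(\sigma)>0\}$.

Let $\rho:=(n,n-1,\ldots,1)$. Note that $\alpha(\rho)\ge1$ and $|\alpha(x)|\le\sqrt2\|x\|$ for all $\alpha$. Taking $x$ proportional to $\sigma+\eta\rho$ in (4) and letting $\eta\downarrow0$ gives

$$d_*(\sigma)\ge\mathrm{codim}\,\mathcal M\ge n. \tag{7}$$

The function $\kappa$ is invariant under scaling. Optimizing over the length of $x$ shows that

$$w(\sigma):=\|\sigma\|\sqrt{\kappa(\sigma)}=\frac12\inf_{x\in\mathcal C}\Big(\sum_{\alpha}\frac{\alpha(\sigma)}{\alpha(x)}+\langle\sigma,x\rangle\Big). \tag{8}$$

Thus $w$ is upper semicontinuous on $\mathcal C_+$, and $w(\sigma+\eta\rho)\ge w(\sigma)$. It follows that

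$$\kappa(\sigma^\eta)\to\kappa(\sigma)\ \text{ as }\eta\downarrow0,\qquad\text{where }\sigma^\eta:=\frac{\sigma+\eta\rho}{\|\sigma+\eta\rho\|}. \tag{9}$$

We call $\sigma$ *simple* if $\sigma_1>\cdots>\sigma_n>0$. Every $\sigma^\eta$ is simple.

We shall need to know that (4) changes little when a few forms are deleted. The difficulty is that the coordinates of $x$ may then change order. The first lemma shows that a minimizer does not use this freedom.

LEMMA 2.1. *Let $\sigma$ be a simple unit vector and let $I\subset\{1,\ldots,n\}$. Obtain $\mathcal A'$ from $\mathcal A$ by deleting the forms $x_i\pm x_j$ with $i,j\in I$, and either all or none of the forms $x_i$ with $i\in I$. Suppose that $\mathcal A'$ contains every $x_i$, or that $n-1-|I|>\sqrt{\nu/2}$. Then*

$$Q(x):=\sum_{\alpha\in\mathcal A'}\frac{\alpha(\sigma)}{\alpha(x)}$$

*attains its minimum $\lambda$ over $\{x\mid\alpha(x)>0\text{ for }\alpha\in\mathcal A',\ \langle\sigma,x\rangle\le1\}$ at a point $\tau\in\mathcal C_+$ with $\langle\sigma,\tau\rangle=1$ and $\lambda\|\tau\|^2\le\nu$.*

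*Proof.* Set $Q=+\infty$ where a denominator vanishes. Let $\tau$ minimize $Q$ over the compact set $\mathcal C_+\cap\{\langle\sigma,x\rangle\le1\}$, and put $\lambda:=Q(\tau)$. By homogeneity, $\langle\sigma,\tau\rangle=1$ and $Q(x)\langle\sigma,x\rangle\ge\lambda$ on $\mathcal C_+\setminus\{0\}$. So $\tau$ minimizes $Q+\lambda\langle\sigma,\cdot\rangle$ over $\mathcal C_+$. We shall show that the gradient of this function vanishes at $\tau$. By convexity, $\tau$ is then a minimizer over the larger set in the statement.

Identify each form with its vector of coefficients, and let $A:=\sum_{\mathcal A'}\alpha\alpha^T/\alpha(\tau)^2$. The gradient is $\lambda\sigma-A\sigma$. Write $j\sim i$ if the pair $\{i,j\}$ occurs in $\mathcal A'$, and let $p_i$ be the number of copies of $x_i$ in $\mathcal A'$. Then

$$\pi_i:=\frac{(A\sigma)_i}{\sigma_i}=\sum_{j\sim i}\Big(\frac{1-\sigma_j/\sigma_i}{(\tau_i-\tau_j)^2}+\frac{1+\sigma_j/\sigma_i}{(\tau_i+\tau_j)^2}\Big)+\frac{p_i}{\tau_i^2}, \tag{10}$$

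where the last term is absent if $p_i=0$.

Consider a maximal run $\tau_i=\cdots=\tau_l>0$. We may increase $\tau_i$ or decrease $\tau_l$ within $\mathcal C_+$, so $\pi_i\le\lambda\le\pi_l$. If $i<l$, the run lies in $I$ because $Q(\tau)$ is finite. Its indices then have the same neighbors and the same $p_i$. Since $(\tau_i-\tau_j)^{-2}\ge(\tau_i+\tau_j)^{-2}$, formula (10) gives $\pi_i\ge\cdots\ge\pi_l$. Hence $\pi_i=\lambda$ for every $i$ in $J:=\{i\mid\tau_i>0\}$.

The off-diagonal entries of $A$ are nonpositive, and they vanish between $J$ and its complement. Therefore

$$|\mathcal A'|-\lambda\|\tau\|^2=\tau^T(A-\lambda)\tau=-\sum_{i<j,\ i,j\in J}A_{ij}\sigma_i\sigma_j\Big(\frac{\tau_i}{\sigma_i}-\frac{\tau_j}{\sigma_j}\Big)^2\ge0,$$

so that $\lambda\|\tau\|^2\le\nu$.

Suppose finally that $i$ is the first index with $\tau_i=0$. Then $x_i\notin\mathcal A'$, so the second hypothesis holds. As $\tau_i$ may be increased, (10) and the Cauchy–Schwarz inequality give

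$$\lambda\ge\pi_i=2\sum_{j\sim i}\tau_j^{-2}\ge\frac{2(n-1-|I|)^2}{\|\tau\|^2}>\frac{\nu}{\|\tau\|^2},$$

a contradiction. Thus $A\sigma=\lambda\sigma$. □

LEMMA 2.2. *Let $\sigma\in\mathcal C_+$ be a unit vector, let $k\ge1$ satisfy $N\ge420k^2$, and let $0<\delta\le1/2$. Let $S\subset\mathcal A$ have at most $k$ members and contain all or none of the copies of each form. If $\alpha(x)>0$ for $\alpha\notin S$ and $\langle\sigma,x\rangle\le1$, then*

$$\sum_{\alpha\notin S}\Big(1-\frac{\alpha(\sigma)}{\alpha(x)}\Big)\le(1+2\delta)\big(d_*(\sigma)-n\big)+\frac{18k^2}{\delta}. \tag{11}$$

*Proof.* Suppose first that $\sigma$ is simple. Let $I$ be the set of at most $2k$ indices occurring in $S$. Form $\mathcal A'$ as in Lemma 2.1, deleting the forms $x_i$, $i\in I$, exactly when $m-n\le k$. If $m-n>k$, then $S$ contains no $x_i$. If $m-n\le k$, then $n\ge20k$ and $n-1-2k>\sqrt{\nu/2}$. In both cases Lemma 2.1 applies, $\mathcal A'$ is disjoint from $S$, and at most $6k^2$ forms have been deleted.

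Let $\tau$ be the minimizer, and put $\Gamma:=\sum_{\mathcal A'}(1-\alpha(\sigma)/\alpha(\tau))$. The left side of (11) is at most $\Gamma+6k^2$. The point $\tau':=(1-\delta)\tau+\delta\sigma$ is feasible in (4). We use concavity for the forms in $\mathcal A'$ and the bound $\alpha(\tau')\ge\delta\alpha(\sigma)$ for the others. This gives

$$d_*(\sigma)-n\ \ge\ \sum_{\alpha\in\mathcal A}\Big(1-\frac{\alpha(\sigma)}{\alpha(\tau')}\Big)\ \ge\ (1-\delta)\Gamma-\frac{6k^2}{\delta},$$

and (11) follows. For general $\sigma$, apply this to $\sigma^\eta$ and $x/\max\{1,\langle\sigma^\eta,x\rangle\}$, and use (9). □

## 3. Random Quadratic Forms.

In this section $g_1,\ldots,g_M$ are independent Gaussian vectors in $\mathbb R^q$, the weights $h_1,\ldots,h_M$ are real, and

$$W:=\sum_a h_ag_ag_a^T,\qquad \psi(x):=\frac{x}{1+x}.$$

The Marchenko–Pastur equation [14] suggests that $W$ is not positive definite once $q$ exceeds $\sup_t\sum_a\psi(th_a)$. Large deviations of the extreme eigenvalues of such matrices are studied in [13] in a proportional limit. We need a bound that is uniform in the weights and much smaller than $e^{-q\log q}$. We obtain it by a change of variables, in the manner of the loop equations of [8].

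Two standard facts will be used. First, if $G$ is a Gaussian matrix with at most $q$ columns and $D$ is fixed, then

$$\|DG\|_2\le\|D\|+(\sqrt q+x)\|D\|_2$$

with probability at least $1-e^{-x^2/2}$ [4, 7]. Second, if $R\succeq0$ and $g$ is a Gaussian vector, then $\mathbb P(g^TRg\le\mathrm{tr}R-x)\le\exp(-x^2/(4\,\mathrm{tr}R^2))$ [10, Lemma 1].

LEMMA 3.1. *Let $q$ be sufficiently large, $M\le e^q$, $\delta:=q^{-1/24}$ and $k:=\lceil\delta^{-5}\rceil$. Suppose that*

$$\sum_{a:\ h_a\ge-u}\psi(th_a)\le(1-20\delta)q \tag{12}$$

*whenever $u\ge0$, $t>0$, $tu<1$, and fewer than $k$ weights are less than $-u$. Then*

$$\mathbb P(W\succ0)\le\exp(-q^{13/12}/10).$$

*Proof.* If fewer than $k$ weights are negative, take $u=0$ and $t\to\infty$ in (12). Then fewer than $q$ weights are positive, and $W\succ0$ is impossible. Otherwise, rescale so that the $k$-th smallest weight is $-1$. We set aside the $k$ smallest weights and call them *reserved*.

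**(a) Removal of large weights.** Let $P(t)$ be the sum of $\psi(th_a)$ over the unreserved weights, for $0\le t\le1-\delta$. It is concave, and $P(0)=0$. By (12) with $u=1$,

$$P(t)\le(1-20\delta)q+k/\delta\le(1-19\delta)q.$$

Let $t_0$ be the largest $t\le1-\delta$ with $P(t)\ge-\delta q$. Thus $t_0>0$, and either $t_0=1-\delta$ or $P(t_0)=-\delta q$.

Call $h_a$ *large* if $t_0h_a>\delta^{-2}$, and let $b$ be the number of large weights. Let $P_1\le P$ be the sum over the weights that are neither reserved nor large. The concave function $P_2:=b+P_1\ge P$ satisfies $P_2\le P+\delta b$ on $[\delta t_0,t_0]$. Let $\mu\ge b$ be its maximum on $[0,t_0]$, attained at $t_*$. Evaluation at $(1-\delta)t_*+\delta t_0$ gives

$$(1-\delta)\mu-\delta^2q\le(1-19\delta)q+\delta\mu .$$

Hence $\mu\le(1-16\delta)q$. With $q_1:=q-b$, this means

$$q_1\ge16\delta q,\qquad P_1(t)\le q_1-16\delta q\quad(0\le t\le t_0). \tag{13}$$

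Let $H$ be the diagonal matrix of the weights occurring in $P_1$. We have $P_1(t_0)\ge-\delta q-b\ge-q$. So, with $x_a:=t_0h_a$,

$$\sum_a\frac{x_a^2}{(1+x_a)(2+x_a)}=2P_1(t_0/2)-P_1(t_0)\le3q .$$

Consequently,

$$\|t_0H\|_2\le\delta^{-2},\qquad\|t_0H\|\le2\delta^{-2}\sqrt q. \tag{14}$$

Condition on the vectors with large weights, and restrict $W$ to their orthogonal complement. The other $g_a$ become independent Gaussian vectors in $\mathbb R^{q_1}$. Let $G$ have as its rows those that belong to $H$, and put $W_1:=G^THG$. Then $W\succ0$ implies $W_1\succ g_ag_a^T$ for every reserved $a$.

By (14), outside an event of probability $2\exp(-q/(2\delta^2))$ we have

$$\|t_0HG\|_2\le\Lambda:=2\delta^{-3}\sqrt q,\qquad\|G\|_2\le\sqrt M+2\sqrt q/\delta. \tag{15}$$

From now on we consider only matrices $G$ that satisfy (15) and $W_1\succ0$.

**(b) Choice of a scale.** Put $\lambda:=1+3\delta$ and, for $j\ge0$,

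$$s_j:=t_0\lambda^{-j},\qquad R_j:=(s_jW_1+\delta q)^{-1},\qquad T_j:=\mathrm{tr}R_j .$$

Then $T_{j+1}\le\lambda T_j$. For $j=q^2$, (15) gives $\|s_jW_1\|_2\le\delta q$, and so $T_j\ge q_1/(2\delta q)\ge1$. Let $j\le q^2$ be the first index with $T_j\ge1$, and define

$$\Delta_j:=q_1-\delta qT_j-T_jP_1(s_j). \tag{16}$$

If $T_j\le\lambda$, then (13) gives $\Delta_j\ge-3\delta q_1+15\lambda\delta q\ge\delta q$. If $T_j>\lambda$, then $j=0$. If in addition $P(t_0)=-\delta q$, then again $\Delta_0\ge\delta q$, because $\delta qT_0\le q_1$ and $P_1\le P$.

The remaining case is $t_0=1-\delta$ and $T_0>\lambda$. The matrix $R:=t_0R_0\preceq W_1^{-1}$ then satisfies $\mathrm{tr}R\ge1+\delta$ and $\mathrm{tr}R^2\le\mathrm{tr}R/(\delta q)$. Positivity of $W$ requires $g_a^TRg_a<1$ for all $k$ reserved vectors. These are independent of each other and of $G$. So this case contributes probability at most

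$$\exp(-k\delta^3q/8)\le\exp(-q/(8\delta^2)).$$

**(c) A divergence inequality.** Fix $j\le q^2$. Let $\Omega$ be the set of $G$ satisfying (15), $W_1\succ0$, $T_j\ge1$ and $\Delta_j\ge\delta q$. It remains to bound $\mathbb P(\Omega)$. Drop the index $j$, and put

$$D:=sH,\qquad\Phi:=D(I+D)^{-1},\qquad V(G):=\Phi GR,\qquad \ell_a:=D_{aa}\,g_a^TRg_a .$$

Here $R=(G^TDG+\delta q)^{-1}$, so $\sum_a\ell_a=q_1-\delta qT$. Also $\mathrm{tr}\,\Phi=P_1(s)$. Direct computation gives

$$\langle G,V\rangle=\sum_a\ell_a(1-\Phi_{aa}),\qquad \mathrm{div}\,V=\sum_a\Phi_{aa}\big(T(1-\ell_a)-D_{aa}\|Rg_a\|^2\big).$$

The numbers $\Phi_{aa}$, $D_{aa}$ and $\ell_a$ have the same sign. Hence, on $\Omega$,

$$\langle G,V\rangle-\mathrm{div}\,V=\Delta+(T-1)\sum_a\Phi_{aa}\ell_a+\sum_a\Phi_{aa}D_{aa}\|Rg_a\|^2\ \ge\ \delta q. \tag{17}$$

**(d) Change of variables.** Since $I+D\succeq\delta I$, on $\Omega$ we have

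$$\|\Phi\|_2\le\delta^{-3},\qquad\|\Phi\|\le2\delta^{-3}\sqrt q,\qquad\|DG\|_2\le\Lambda,\qquad\|\Phi G\|_2\le\Lambda/\delta,$$

together with $\|R\|_2\le1/(\delta q)$ and $\|R\|\le1/(\delta\sqrt q)$. Thus $\|V\|\le2\delta^{-5}$.

By the resolvent identity, the restriction of $V$ to $\Omega$ has Lipschitz constant at most

$$\frac{\delta^{-3}}{\delta q}+\frac{2\Lambda^2}{\delta(\delta q)^2}\le\frac{9\delta^{-9}}{q}.$$

The same number bounds the operator norm of the derivative

$$V'(G)Z=\Phi ZR-\Phi GR\,Z^TDGR-\Phi GRG^TD\,ZR .$$

The maps $Z\mapsto AZB$ and $Z\mapsto AZ^TB$ have Hilbert–Schmidt norm $\|A\|\|B\|$. Therefore $\|V'\|_{HS}\le2\delta^{-4}+8\delta^{-9}\le9\delta^{-9}$.

Take $\eta:=\delta^{19}q/200$. Then $G\mapsto G-\eta V(G)$ is injective on $\Omega$, and $\|\eta V'\|_2\le1/2$. The power series of the logarithm gives

$$\log\det(I-\eta V')\ge-\eta\,\mathrm{div}\,V-\eta^2\|V'\|_{HS}^2 .$$

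The image of $\Omega$ has Gaussian measure at most one. So by (17),

$$1\ \ge\ \mathbb E\Big[1_\Omega\,e^{\eta\langle G,V\rangle-\eta^2\|V\|^2/2}\det(I-\eta V')\Big]\ \ge\ \mathbb P(\Omega)\,e^{\eta\delta q-83\eta^2\delta^{-18}} .$$

Hence $\mathbb P(\Omega)\le\exp(-\delta^{20}q^2/400)=\exp(-q^{7/6}/400)$. We sum over $j\le q^2$ and add the probabilities from (a) and (b). Since $q/\delta^2=q^{13/12}$, the lemma follows. □

## 4. Global Convergence of the Continuous Approach.

We now return to the (ISVP) with independent Gaussian matrices $B_1,\ldots,B_d$. We write $\mathbf Bc:=\sum_ic_iB_i$, and we let $\Pi$ be the orthogonal projection onto $\mathcal L$. A stationary point is called *second-order* if the Hessian there is positive semidefinite.

Every matrix $Y$ lies in the $\mathcal G$-orbit of $\mathrm{diag}(s(Y))$ for a unique $s(Y)\in\overline{\mathcal C}$. This is the vector of singular values, except that its last entry carries the sign of $\det Y$ when $m=n$. We call $Y$ *regular* if $s(Y)\in\mathcal C$. By (6), near a regular matrix both $s$ and a choice of the factors $(U,V)\in\mathcal G$ are smooth. For Gaussian $Y$, the vector $s(Y)$ has the classical density

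$$p(y)=Z^{-1}v(y)e^{-\|y\|^2/2}\ \text{ on }\mathcal C,\qquad v(y):=\prod_{\alpha\in\mathcal A}\alpha(y). \tag{18}$$

Let $\mathcal M_0$ be the $\mathcal G$-orbit of $\Sigma$, and let $\mathcal T_X$ be the tangent space to $\mathcal M$ at $X$. Define

$$f(X):=\tfrac12\|X-\Pi X\|^2,\qquad\chi(Y):=\frac{\langle\sigma,s(Y)\rangle}{\|Y\|}.$$

The next lemma transfers the problem from $\mathcal M_0$ to the unit sphere $S^{d-1}$ of the parameter space.

LEMMA 4.1. *Let $\|\sigma\|=1$ and $d<N$. Almost surely the following holds. If $f$ has a second-order stationary point $X\in\mathcal M_0\setminus\mathcal L$, then $e\mapsto-\chi(\mathbf Be)$ has a nondegenerate local minimum on $S^{d-1}$ at which $\mathbf Be$ is regular and $0<\chi(\mathbf Be)<1$.*

*Proof.* Put $Y:=\Pi X=\mathbf Bc$. Suppose $Y=0$. The Hessian of $f=\frac12-\frac12\|\Pi X\|^2$ is then $Z\mapsto-\|\Pi Z\|^2$, so $B_1$ is orthogonal to both $X$ and $\mathcal T_X$. The matrices with this property for some $X$ form the image of a vector bundle of dimension $N-1$. So almost surely $Y\ne0$.

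The pair $(X,c)$ is a second-order stationary point of

$$\Psi(X,c):=\tfrac12\|\mathbf Bc-X\|^2=f(X)+\tfrac12\|\mathbf Bc-\Pi X\|^2 .$$

With $R:=\mathbf Bc-X$, stationarity means $\mathbf Bc\perp\mathcal T_X$ and $\mathbf B^TR=0$. Let $\mathcal I$ be the set of all triples $(X,c,\mathbf B)$ satisfying these equations with $\mathbf Bc\ne0$ and $R\ne0$.

We claim that on $\mathcal I$ the derivative of $\mathrm{grad}\,\Psi$ with respect to $\mathbf B$ is onto. For a variation $\dot{\mathbf B}$, the pair $Z:=\dot{\mathbf B}c$, $a:=\dot{\mathbf B}^TR$ is arbitrary subject to $\langle Z,R\rangle=\langle a,c\rangle$. A vector $(T,b)\in\mathcal T_X\times\mathbb R^d$ orthogonal to the range satisfies

$$\langle\mathbf Bb-T,Z\rangle+\langle b,a\rangle=0$$

for all such pairs. Hence $b=\mu c$ and $T=\mu(Y+R)$ for some $\mu$. But $Y+R$ is normal to $\mathcal M_0$, and it is nonzero because $Y\perp R$. So $\mu=0$, which proves the claim. Thus $\mathcal I$ is a manifold of dimension $Nd$. By Sard's theorem, for almost every $\mathbf B$ all the corresponding stationary points of $\Psi$ are nondegenerate.

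Next, $\mathcal I$ is a bundle of affine spaces over the set of triples $(X,Y,c)$. Here $c\neq0$, and $Y\ne0,X$ runs over the sphere $\langle Y,Y-X\rangle=0$ in the normal space at $X$. The nonregular matrices form a proper algebraic cone in that normal space, since the normal space at $\Sigma$ contains all diagonal matrices. Such a cone meets a sphere through the origin in a null set. So the part of $\mathcal I$ where $Y$ is nonregular is null, and so is its projection to the $Nd$-dimensional space of maps $\mathbf B$. Almost surely, then, $Y$ is regular.

After applying an element of $\mathcal G$, we have $Y=\mathrm{diag}(y)$ with $y\in\mathcal C$. By (6), stationarity of $\Psi$ in $X$ forces $X=\mathrm{diag}(x)$. The second derivative of $\Psi$ along $K_\alpha$ is $\alpha(y)\alpha(x)\ge0$, so $x\in\overline{\mathcal C}$ and $x=\sigma$. In particular, $\chi(Y)=\langle X,Y\rangle/\|Y\|=\|Y\|\in(0,1)$.

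For $e\in S^{d-1}$ near $c/\|c\|$, write $\mathbf Be=U\,\mathrm{diag}(s(\mathbf Be))V^T$ with smooth factors. The map

$$e\mapsto\big(U\Sigma V^T,\ \chi(\mathbf Be)\,e/\|\mathbf Be\|\big)$$

is an immersion through $(X,c)$, along which $\Psi=\frac12(1-\chi(\mathbf Be)^2)$. The Hessian of $\Psi$ is positive definite, so the assertion follows. □

THEOREM 4.2. *For every $\varepsilon>0$ there is $d_0(\varepsilon)$ with the following property. Let $m\ge n\ge3$, let $\sigma\in\mathcal C_+\setminus\{0\}$ be fixed, and let $B_1,\ldots,B_d$ be independent Gaussian $m\times n$ matrices, where*

$$d\ \ge\ \max\{(1+\varepsilon)d_*(\sigma),\ (\log m)^{25},\ d_0(\varepsilon)\}.$$

*With probability at least $1-e^{-d}$, the following hold for $B_0=0$, and also for all $B_0$ in a neighborhood of $0$ that depends on $\sigma,B_1,\ldots,B_d$.*

*(i) $F$ vanishes at each of its second-order stationary points. In particular, the (ISVP) is solvable, and every local minimum of $F$ gives a solution.*

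*(ii) For almost every initial value in $O(m)\times O(n)$, the flow (3) converges to a point where $F=0$.*

*Proof.* We may assume that $\|\sigma\|=1$ and $d<N$. Put $q:=d-1$, and let $\mathcal N$ be the number of local minima of the kind described in Lemma 4.1. We shall show that $\mathbb E\mathcal N\le e^{-d}/4$.

**(a) The conditional Hessian.** By rotation invariance it suffices to examine the last coordinate vector $e$, for which $\mathbf Be=B_d$. As $\chi$ is homogeneous of degree zero, we may use the chart $c\mapsto B_d+\sum_{i\le q}c_iB_i$. Condition on $B_d$ and apply an element of $\mathcal G$, so that $B_d=\mathrm{diag}(y)$. Put

$$\hat y:=y/\|y\|,\qquad\cos\theta:=\langle\sigma,\hat y\rangle\in(0,1),\qquad r:=\hat y\cos\theta-\sigma .$$

Then $r\perp y$ and $\|r\|=\sin\theta$. We multiply both the gradient and the Hessian of $-\chi$ by $\|y\|$. The gradient at $B_d$ becomes $\mathrm{diag}(r)$.

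The gradient of $\chi$ is $\mathcal G$-equivariant. Differentiating this relation along $K_\alpha$ and using (6), we find that $E_\alpha$ is an eigenvector of the scaled Hessian, with eigenvalue $\alpha(r)/\alpha(y)$. On diagonal matrices the scaled Hessian is

$$\big((I-\hat y\hat y^T)\cos\theta-\hat yr^T-r\hat y^T\big)/\|y\| .$$

The gradient in the chart is $(\langle\mathrm{diag}(r),B_i\rangle)_{i\le q}$. It has density $(2\pi\sin^2\theta)^{-q/2}$ at zero. Conditioning on its vanishing removes the component of each $B_i$ along $\mathrm{diag}(r)$ and leaves the other components unchanged. The Hessian in the chart is then a matrix $W=\sum_ah_ag_ag_a^T$ as in Section 3, with weights

$$\frac{\alpha(r)}{\alpha(y)}\quad(\alpha\in\mathcal A),\qquad\text{and}\qquad\frac{\cos\theta}{\|y\|}\quad(n-2\text{ times}). \tag{19}$$

The scaling does not affect the product of density and determinant. So the Kac–Rice inequality reads

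$$\mathbb E\mathcal N\le|S^{d-1}|\int_{\mathcal C\cap\{0<\cos\theta<1\}}\frac{\mathbb E\big[1_{W\succ0}\det W\big]}{(2\pi\sin^2\theta)^{q/2}}\;p(y)\,dy. \tag{20}$$

To justify (20), first count only points for which $\mathbf Be$ lies in a relatively compact open subset of $\{Y\text{ regular},\ 0<\chi(Y)<1\}$. Integrate the Hessian determinant over the points of this kind where the Hessian is positive definite and the gradient has norm less than $\eta$. Divide by the volume of the $\eta$-ball. By the inverse function theorem, the lower limit as $\eta\to0$ bounds the count. Fatou's lemma and dominated convergence give (20) for this subset, and exhaustion gives it in general.

**(b) The probability of positivity.** We verify (12). Multiply the weights (19) by $\|y\|/\cos\theta$. They become $h_\alpha=\alpha(r)/\alpha(\sigma+r)$ and $n-2$ ones. Note that $\sigma+r=\hat y\cos\theta\in\mathcal C$.

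Given $u$ and $t$ as in Lemma 3.1, put

$$S:=\{\alpha\mid h_\alpha<-u\},\qquad x:=\sigma+(1+t)r .$$

Then $\langle\sigma,x\rangle=1-(1+t)\sin^2\theta\le1$. For $\alpha\notin S$ we have $\alpha(x)=\alpha(\sigma+r)(1+th_\alpha)>0$ and

$$\psi(th_\alpha)=\frac{t}{1+t}\Big(1-\frac{\alpha(\sigma)}{\alpha(x)}\Big).$$

Since $N>d\ge420k^2$ for large $d$, Lemma 2.2 bounds the left side of (12) by

$$n+(1+2\delta)(d_*(\sigma)-n)+18k^2/\delta\ \le\ (1+2\delta)d_*(\sigma)+\delta q .$$

By (5) this is at most $(1-20\delta)q$ when $d_0(\varepsilon)$ is large. The number of weights is less than $m^2\le e^q$. So, uniformly in $y$,

$$\mathbb P(W\succ0)\le\exp(-q^{13/12}/10). \tag{21}$$

**(c) The integral.** By the Cauchy–Binet formula,

$$\det W=\sum_{|J|=q}\Big(\prod_{a\in J}h_a\Big)\big(\det(g_a)_{a\in J}\big)^2 .$$

There are at most $N^d$ terms. Hadamard's inequality gives $\mathbb E\big(\det(g_a)_{a\in J}\big)^4\le d^{2q}$. If $J$ contains $j$ of the last $n-2$ weights in (19), then

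$$\frac{\prod_{a\in J}|h_a|}{\sin^q\theta}\le\frac{2^{q/2}}{\mathrm{dist}(y,\mathbb R\sigma)^j\ \prod_{\alpha\in J}\alpha(y)} . \tag{22}$$

The last product is absorbed by the density. Namely,

$$\frac{p(y)}{\prod_{\alpha\in J}\alpha(y)}\le m^{Cd}e^{-\|y\|^2/(4N)} . \tag{23}$$

To see this, let $x$ range over the ball with center $m^{-3}\rho$ and radius $m^{-3}/4$. There $\alpha(x)\ge m^{-3}/2$ and $N\|x\|^2\le4$. Consequently,

$$v(y+x)\ge\frac{(2m^3)^{-d}\,v(y)}{\prod_{\alpha\in J}\alpha(y)},\qquad\Big(1-\frac1N\Big)\|y+x\|^2\le\Big(1-\frac1{2N}\Big)\|y\|^2+C .$$

By homogeneity,

$$Z=(1-1/N)^{N/2}\int_{\mathcal C}v(z)e^{-(1-1/N)\|z\|^2/2}\,dz.$$

Restricting this integral to the points $z=y+x$ proves (23), because $n\le d$ by (7).

Since $j\le n-2$, the function $\mathrm{dist}(y,\mathbb R\sigma)^{-j}e^{-\|y\|^2/(4N)}$ is integrable over $\mathbb R^n$, with integral at most $m^{Cn}$. Apply the Cauchy–Schwarz inequality to each Cauchy–Binet term in (20), and insert (21)–(23). As $\log m\le d^{1/25}$, we obtain for large $d$

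$$\mathbb E\mathcal N\le m^{Cd}\exp(-q^{13/12}/20)\le e^{-d}/4 .$$

**(d) Conclusion.** Each of the four components of $O(m)\times O(n)$ is mapped by a submersion onto $\mathcal M_0$ or onto a reflection of it. The law of $\mathcal L$ is invariant under reflections. So Lemma 4.1 proves (i) for $B_0=0$.

The map $(\mathbf B,c)\mapsto\mathbf Bc$ is a submersion for $c\ne0$. By Sard's theorem, almost surely $\mathcal L+\mathcal T_X=\mathbb R^{m\times n}$ at every $X\in\mathcal L\cap\mathcal M$. Suppose that (i) failed along a sequence $B_0\to0$. A subsequence of the offending points would converge to a second-order stationary point for $B_0=0$, which corresponds to some $X\in\mathcal L\cap\mathcal M$. The normalized residuals would accumulate at a unit matrix orthogonal to both $\mathcal L$ and $\mathcal T_X$. This is impossible, so (i) holds near $B_0=0$.

The passage from (i) to (ii) is standard; compare [15]. Every gradient trajectory of an analytic function on a compact analytic manifold converges to a stationary point [12]. By (i), at a stationary point with $F>0$ the derivative of the time-one map of (3) has an eigenvalue greater than one. For a diffeomorphism, the points whose iterates converge to such a fixed point form a null set [11]. □

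## 5. Typical Singular Values.

To apply Theorem 4.2 we need upper bounds for $d_*$. The strictly concave function

$$\omega(x):=\log v(x)-\tfrac12\|x\|^2$$

has a unique maximizer $\xi$ in $\mathcal C$. It satisfies $\xi=\sum_\alpha\alpha/\alpha(\xi)$, and hence $\|\xi\|^2=\nu$. It lies in $\mathcal C_+$, since $\xi_n=0$ by symmetry when $m=n$. We call $\mathcal E(x):=\omega(\xi)-\omega(x)$ the *energy* of $x$.

LEMMA 5.1. *If $x$ is simple, then $d_*(x)\le n+2\mathcal E(x)$.*

*Proof.* Along a ray, $d_*$ is constant and $\mathcal E$ is smallest where $\|x\|^2=\nu$. So assume $x=\sqrt\nu\,\sigma$ with $\|\sigma\|=1$. Lemma 2.1 applies with $I=\emptyset$, because $n\ge3$, and it gives $\lambda=\kappa:=\kappa(\sigma)$. The vector $u:=\sqrt\kappa\,\tau$ has $\|u\|^2\le\nu$, whence $v(u)\le v(\xi)$. By the inequality of arithmetic and geometric means,

$$\sqrt{\kappa\nu}=\sum_\alpha\frac{\alpha(x)}{\alpha(u)}\ge\nu\Big(\frac{v(x)}{v(\xi)}\Big)^{1/\nu}=\nu e^{-\mathcal E(x)/\nu}.$$

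Thus $\kappa\ge\nu e^{-2\mathcal E(x)/\nu}\ge\nu-2\mathcal E(x)$. □

THEOREM 5.2. *There is an absolute constant $c_0>0$ such that the singular values $\sigma$ of a Gaussian $m\times n$ matrix satisfy*

$$\mathbb P\big(d_*(\sigma)>1.73n\big)\le Ce^{-c_0n}.$$

*If this matrix is independent of the Gaussian matrices $B_1,\ldots,B_d$, if $d\ge1.74n$ and if $\log m\le n^{1/25}$, then the conclusions of Theorem 4.2 hold with probability at least $1-Ce^{-c_0n}$.*

*Proof.* The density of $\sigma$ is proportional to $e^\omega$ on $\mathcal C_+$. Put $\gamma:=\beta/2$. The substitution $u_i=\gamma x_i^2$ and the Laguerre form of Selberg's integral [5] give

$$Z(\beta):=\int_{\mathcal C_+}e^{\beta\omega}=\frac{\gamma^{-\gamma\nu}(4\gamma)^{-n/2}}{n!}\prod_{j=1}^n\frac{\Gamma(1+j\gamma)\,\Gamma(\frac12+(m-n+j-1)\gamma)}{\Gamma(1+\gamma)} .$$

Define $\mu$ by $\Gamma(1+x)=\sqrt{2\pi x}\,(x/e)^xe^{\mu(x)}$. Stirling's formula gives $\mu(x)=O(1/x)$ and $\Gamma(\frac12+x)=\sqrt{2\pi}\,(x/e)^xe^{O(1/(1+x))}$. The terms in $\gamma\log\gamma$ cancel. Uniformly in $\beta\ge1/2$ and $m\ge n$, we find

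$$\log Z(\beta)=a+b\beta-\frac n2\log\beta-n\mu(\beta/2)+O(\log n),$$

where $a$ and $b$ do not depend on $\beta$. Letting $\beta\to\infty$ shows that $b=\omega(\xi)$. Therefore, for $0\le t\le1/2$,

$$\log\mathbb Ee^{t\mathcal E(\sigma)}=n\Big(-\tfrac12\log(1-t)-\mu\big(\tfrac{1-t}2\big)+\mu\big(\tfrac12\big)\Big)+O(\log n). \tag{24}$$

The expression multiplying $n$ vanishes at $t=0$. Its derivative there is $(2-\gamma_E-\log2)/2<0.365$, where $\gamma_E$ is Euler's constant. Markov's inequality with a small fixed $t$ gives $\mathbb P(\mathcal E(\sigma)>0.365n)\le Ce^{-c_0n}$. Now apply Lemma 5.1, and then Theorem 4.2 conditionally on $\sigma$. □

## 6. Too Few Parameters.

We next show that no method can succeed with far fewer than $d_*(\sigma)$ parameters, because there is then usually no solution to find.

THEOREM 6.1. *Let $B_0=0$, let $B_1,\ldots,B_d$ be independent Gaussian matrices, and fix $\sigma\in\mathcal C_+\setminus\{0\}$.*

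*(i) If $d<\mathrm{codim}\,\mathcal M$, then almost surely the (ISVP) has no solution.*

*(ii) There is an absolute constant $c_1>0$ such that, if $d\le c_1d_*(\sigma)/\log m$, a solution exists with probability at most $3e^{-d_*(\sigma)/32}$.*

*Proof.* The triples $(X,c,\mathbf B)$ with $\mathbf Bc=X\in\mathcal M$ form a manifold of dimension $Nd+d-\mathrm{codim}\,\mathcal M$. This proves (i). By (7), we may assume $d\ge n$ in (ii). We also take $\|\sigma\|=1$.

We first claim that every unit vector $\sigma'\in\mathcal C_+$ with $\|\sigma'-\sigma\|<m^{-8}$ satisfies

$$d_*(\sigma')\ge d_*(\sigma)-2. \tag{25}$$

By (9) it suffices to treat simple $\sigma$. The vector $u$ in the proof of Lemma 5.1 attains the infimum in (8), and $\|u\|\le m$. Using $u+m^{-4}\rho$ as a trial vector for $\sigma'$ gives $w(\sigma')\le w(\sigma)+2m^{-2}$. Since $w(\sigma)\le m$, squaring gives (25).

If $c_1$ is small, then $d\le N/4$. With probability at least $1-2e^{-N/32}$, all singular values of the $N\times d$ matrix $\mathbf B$ then lie in $[\sqrt N/4,\,2\sqrt N]$; see [4]. Fix a net of $S^{d-1}$ with mesh $m^{-8}/20$ and at most $m^{Cd}$ points.

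Suppose that this event occurs and that a solution exists. The vector of singular values is $1$-Lipschitz in the Frobenius norm. So for some point $e$ of the net, the normalized singular values of $\mathbf Be$ are at distance less than $m^{-8}$ from $\sigma$. By (25) and Lemma 5.1, the singular values of the Gaussian matrix $\mathbf Be$ then have energy at least $(d_*(\sigma)-n-2)/2$.

By (24) with $t=1/2$, the probability that this happens at some point of the net is at most

$$m^{Cd}e^{Cn}e^{-(d_*(\sigma)-n-2)/4}.$$

This is at most $e^{-d_*(\sigma)/8}$ for small $c_1$. Since $d_*(\sigma)\le N$, assertion (ii) follows. □

## 7. Examples.

The bounds of Theorems 4.2 and 6.1 meet when $d_*(\sigma)=\mathrm{codim}\,\mathcal M$. A sufficient condition for this equality is that $\sum_{\alpha(\sigma)>0}\alpha/\alpha(\sigma)$ be a multiple of $\sigma$. Indeed, for every $x$ feasible in (4) we then have

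$$\sum_{\alpha(\sigma)>0}\frac{\alpha(x)}{\alpha(\sigma)}=\frac{\langle\sigma,x\rangle}{\|\sigma\|^2}\dim\mathcal M\le\dim\mathcal M .$$

The Cauchy–Schwarz inequality gives $\kappa(\sigma)\ge\dim\mathcal M$, and (7) gives equality.

In the two examples below the basis is Gaussian, $B_0=0$, $n\to\infty$ and $\log m\le n^{1/25}$.

**Example 1 (Multiple and zero singular values)**

Let $\sigma=(1,\ldots,1,0,\ldots,0)$ with $p\ge1$ ones, so that a partial isometry of rank $p$ is sought. The condition above holds by symmetry, and

$$d_*(\sigma)=(m-p)(n-p)+\frac{p(p+1)}2 .$$

Below this number there is almost surely no solution. At $1+\varepsilon$ times this number, with probability tending to one, the flow finds a solution from almost every initial value.

In particular, $n(n+1)/2$ is the asymptotically exact dimension at which a random subspace of $\mathbb R^{n\times n}$ begins to contain an orthogonal matrix, and steepest descent succeeds from the same dimension on. The surplus $n(n-1)/2$ over $n$ is the number of additional equations found in [3, Section 5] for a singular value of multiplicity $n$.

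**Example 2 (Well-spaced singular values)**

Let $\sigma=\xi$, the maximizer of Section 5. By the electrostatic interpretation of Stieltjes [17, Section 6.7], the numbers $\xi_i^2$ are the zeros of the Laguerre polynomial $L_n^{(m-n-1)}$. The condition above is the equation satisfied by $\xi$, so $d_*(\xi)=n$. For these singular values, $(1+\varepsilon)n$ parameters give global convergence with probability tending to one, whereas $n-1$ parameters almost surely give no solution.

For general $\sigma$ we do not claim that $d_*(\sigma)$ is the exact threshold. In particular, we do not know whether the constant $1.74$ in Theorem 5.2 can be lowered to $1+\varepsilon$.
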